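# The Exact Price of Maximum Likelihood in Multi-Task Learning with Shared Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL) with a shared linear representation, maximum likelihood has optimal error on average over the tasks. We ask whether it also serves every individual task and recovers every shared feature. It does not, even when the model is exactly correct. Let $d$ and $k$ be the input and representation dimensions, $\delta$ the per-task restricted isometry constant, and $\rho$ the signal-to-noise ratio. When the number of tasks is comparable to $d$, we show that the worst-case squared subspace error of maximum likelihood is, up to absolute constants,
$$\min\Big\{1,\ \frac1\rho+\frac{\delta^2k}{\rho^4}+\frac{\delta^8k^3}{d^2\rho^2}\Big\},$$
whereas the minimax rate is $1/\rho$. Joint training can multiply the error of a single task, relative to training it alone, by a factor of order exactly $1+(\delta^2k)^{1/4}+\delta^4k^{3/2}/d$. When $\rho\gtrsim k$, our upper bound improves the known transfer guarantees for likelihood-based methods by a factor of $k$.

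## 1 Introduction

Multi-task learning fits related tasks together so that each can use the data of the others. In the basic model, $T$ regression vectors $v_t^*=B^*w_t^*\in\mathbb R^d$ share a representation $B^*\in\mathbb R^{d\times k}$. Each task supplies $N$ samples with noise variance $\sigma^2$. The usual training objective is the joint likelihood of $B$ and the heads $w_t$.

Ding, Du and Fang (2026) optimize this objective by two-phase gradient descent (TPGD) and obtain the near-optimal average error $\widetilde O(\sigma^2dk/(NT))$. Write $V^*=(v_1^*,\dots,v_T^*)$ and
$$\rho:=\frac{N\sigma_k^2(V^*)}{\sigma^2d}.$$
Their theorem assumes $\rho\gtrsim k$ and a restricted isometry property (RIP) for each task with $\delta\lesssim k^{-1/2}$. Their bound for transfer to a new task has order $k/\rho$, as does that of Du et al. (2021). Spectral methods achieve $1/\rho$.

An average does not say where the error goes. The total error $\sigma^2dk/N$ is $k$ times the error of one task trained alone, so it could be large on one task or along one feature. This leads to our question: *when the representation is exactly shared, how much of its error can maximum likelihood place on a single task or feature?* The answer is given by two quantities:
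$$\mathcal R(\rho):=\min\Big\{1,\ \frac1\rho+\frac{\delta^2k}{\rho^4}+\frac{\delta^8k^3}{d^2\rho^2}\Big\},\qquad \Lambda:=1+(\delta^2k)^{1/4}+\frac{\delta^4k^{3/2}}{d}.$$

**Table 1.** Guarantees for $T<d$. The first two rows show what the published Frobenius-norm bounds imply, ignoring logarithms and condition numbers. Our matching lower bounds assume $3k\le T<d\le2T$.

| Estimator | Squared subspace error | Worst task error divided by $\sigma^2d/N$ |
|---|---|---|
| Maximum likelihood (Du et al., 2021) | $O(k/\rho)$ | $O(k)$ |
| TPGD (Ding et al., 2026) | $O(k/\rho)$ | $O(k)$ |
| Spectral (Tian et al., 2025; see Section 4) | $O(1/\rho)$ | $O(1)$ |
| **Maximum likelihood (this work)** | $\Theta(\mathcal R(\rho))$ | $\Theta(\Lambda)$ |
| Minimax bound (Cai and Zhang, 2018) | $\Omega(1/\rho)$ | – |

**Our Contributions.**

1. We determine the worst-case subspace and transfer error of maximum likelihood. For constant $\delta$ and $k\le d^{3/4}$, recovery begins at $\rho\asymp k^{1/4}$ and the minimax rate begins at $\rho\asymp k^{1/3}$.
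2. We show that the largest possible harm to a single task is a factor $\Theta(\Lambda)$. Hence $\delta\lesssim k^{-1/2}$, which Ding et al. use for convergence, is necessary and sufficient for maximum likelihood to be safe for every task up to a constant.
3. We show that these losses persist for i.i.d. Gaussian covariates with task-specific covariances. We also show that a first-order method computes the estimator whenever $\rho\gtrsim\Lambda$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Linear maps on matrices carry the norm induced by $\|\cdot\|_F$. The projection onto the column space of $A$ is $P_A$, its rank-$k$ truncated SVD is $\Pi_k(A)$, and $(A;A')$ is a vertical stack. The letters $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide only such constants. "W.h.p." means with probability at least $1-Ce^{-cd}$.

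## 2 Related Work

**Multi-Task Learning and Transfer Learning.** Du et al. (2021), Tripuraneni et al. (2021) and Ding et al. (2026) analyze the likelihood through Frobenius-norm errors. Sharp operator-norm rates are known for spectral estimators (Niu et al., 2024; Tian et al., 2025; Cai, Chakraborty and Kpotufe, 2026). Anisotropic designs are known to bias alternating descent (Zhang et al., 2024) and, as $T$ grows, unwhitened spectral aggregation (Cai et al., 2026). The bias studied here belongs to the global likelihood maximizer. Duan and Wang (2023) and Kim (2026) protect tasks against imperfect sharing, and Liu et al. (2026) study when auxiliary data help a main task. In our setting the sharing is perfect.

**Matrix Sensing and Perturbation.** Xia (2014) proves spectral-norm bounds for convex estimators with a sample size quadratic in the rank. Zhong and Ling (2026) expand the matrix LASSO to first order under RIP, in a regime corresponding to $\rho\gtrsim k$. Our expansion needs only $\rho\gtrsim1$.

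We use several existing ideas:

- Kato's (1966) resolvent series, with the split into bias and Gaussian fluctuation of Koltchinskii and Xia (2016).
- The curvature inequality for rank constraints (Barber and Ha, 2018).
- The second-order bias of nonlinear least squares (Box, 1971).
- The shrinkage of the truncated SVD, whose asymptotic value can be read from Benaych-Georges and Nadakuditi (2012).

The mechanism of our lower bound resembles regularization-induced confounding (Hahn et al., 2018).

## 3 Problem Formulation

**Setup.** Let $k<T<d$. Task $t$ has a fixed design $X_t\in\mathbb R^{d\times N}$ and responses
$$y_t=X_t^\top v_t^*+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_N),$$
with independent noise and $V^*=B^*W^*$ of rank at most $k$. A *maximum likelihood estimator* (MLE) is any global minimizer $(\widehat B,\widehat W)$ of
$$\widehat{\mathcal L}(B,W)=\frac1{2N}\sum_{t=1}^T\|y_t-X_t^\top Bw_t\|^2,\qquad B\in\mathbb R^{d\times k},\ W\in\mathbb R^{k\times T}.$$
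We write $\widehat V=\widehat B\widehat W=(\widehat v_1,\dots,\widehat v_T)$.

**Data Assumption.** We use the per-task RIP of Ding et al., with no restriction on the condition number of $V^*$.

**Assumption 3.1.** The matrices $H_t=X_tX_t^\top/N$ satisfy $\|H_t-I\|\le\delta\le1/3$ for all $t$.

**Estimation Error.** The *worst task error* is $\max_t\|\widehat v_t-v_t^*\|^2$. We compare it with $\sigma^2d/N$, the order of the least-squares error of a task trained alone. For $\rho>0$, the *subspace error* is $\sin\Theta:=\|(I-P_{\widehat B})P_{B^*}\|$.

## 4 Algorithm

Our error bounds hold for every MLE, however it is found. One way to compute it is singular value projection (Jain, Meka and Dhillon, 2010). From any $V^{(0)}$, iterate
$$V^{(\tau+1)}=\Pi_k\Big(V^{(\tau)}+\frac1N\big(X_t(y_t-X_t^\top v_t^{(\tau)})\big)_{t\le T}\Big).\tag{1}$$

Our benchmark is the spectral estimator $\Pi_k(V^{\rm ols})$, where $V^{\rm ols}$ collects the separate least-squares estimates. By Lemma C.1, w.h.p.
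$$\|\Pi_k(V^{\rm ols})-V^*\|\le2\|V^{\rm ols}-V^*\|\lesssim\sigma\sqrt{d/N}.$$
This gives the third row of Table 1.

## 5 Theoretical Analysis

### 5.1 Multi-Task Learning

**Theorem 5.1 (Upper bounds).** *Under Assumption 3.1, the following hold w.h.p. for every MLE.*

*(a) If $\rho\ge C$, then $\sin^2\Theta\lesssim\mathcal R(\rho)$ and*
$$\|\widehat V-V^*\|^2\lesssim\frac{\sigma^2d}N\Big(1+\frac{\delta^2k}{\rho^3}+\frac{\delta^8k^3}{d^2\rho}\Big).$$

*(b) With no condition on $\rho$, $\max_t\|\widehat v_t-v_t^*\|^2\lesssim\Lambda\sigma^2d/N$.*

*(c) If $\rho\ge C\Lambda$, then $\widehat V$ is unique and (1) satisfies $\|V^{(\tau)}-\widehat V\|_F\le(4/5)^\tau\|V^{(0)}-\widehat V\|_F$.*

*(d) Let $\rho\ge C$, and let $(B,W)$ be a stationary point of $\widehat{\mathcal L}$ or of $\widehat{\mathcal L}+\frac18\|B^\top B-WW^\top\|_F^2$. If $\|BW-V^*\|_F\le\sigma_k(V^*)/20$, then $BW=\widehat V$.*

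The two losses in (d) are those of the two phases of TPGD. Our bounds therefore apply to any stationary point that TPGD reaches in this neighborhood.

**Theorem 5.2 (Lower bounds).** *Let $3k\le T<d\le2T$, $N\ge d$, $\sigma>0$, $\delta\in[0,1/3]$ and $\rho\ge C$. For each of (a)–(c) there is an instance with these parameters, satisfying Assumption 3.1 and $\sigma_1(V^*)=\sigma_k(V^*)$, on which the statement holds w.h.p. for every MLE.*

*(a) $\widehat B$ has rank $k$, and $\|(I-P_{\widehat B})u\|^2\gtrsim\mathcal R(\rho)$ for a fixed unit vector $u\in\operatorname{col}(B^*)$. All norms $\|v_t^*\|$ agree up to a constant factor.*

*(b) $\|\widehat v_1-v_1^*\|^2\gtrsim\rho\,\mathcal R(\rho)\,\sigma^2d/N$. At $\rho=C\Lambda$ this has order $\Lambda\sigma^2d/N$.*

*(c) If $\rho^4\le c\delta^2k$, then $\sin^2\Theta\ge1-C\rho^4/(\delta^2k)$.*

*If $N\ge Cdk$, then (a) and (b) also hold when the covariates of task $t$ are drawn i.i.d. from $\mathcal N(0,H_t)$.*

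Part (c) says that the MLE can lose a shared feature entirely while the spectral estimator has vanishing error.

**Remark 5.3 (Source of the new terms).** The following picture motivates the proof. On average, rank truncation shrinks the signal by a relative amount $\rho^{-2}$. Suppose one irrelevant covariate has correlation of order $\delta$ with the relevant covariate of each task. In each task, the likelihood uses it to make up part of the shrinkage. These corrections all fall in one row of $\widehat V$, whose norm is about
$$\delta\rho^{-2}\|V^*\|_F=\delta\sqrt k\,\rho^{-2}\sigma_k(V^*).$$
This gives the term $\delta^2k/\rho^4$. The last term of $\mathcal R$ arises in the same way from the second-order bias. That bias vanishes for isotropic designs and has the largest possible order for a Walsh–Hadamard family of designs.

### 5.2 Transfer Learning

Consider a new task with covariates $\mathcal N(0,I_d)$, noise $\mathcal N(0,\sigma^2)$ and parameter $v\in\operatorname{col}(B^*)$. We freeze $\widehat B$ and fit a head $\widehat w$ by least squares on $N'\ge2k+2$ samples.

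**Corollary 5.4.** *Under Assumption 3.1 and $\rho\ge C$, w.h.p. over the source data,*
$$\sup_{v\in\operatorname{col}(B^*),\ \|v\|\le1}\ \mathbb E_{\rm target}\|\widehat B\widehat w-v\|^2\lesssim\mathcal R(\rho)+\frac{\sigma^2k}{N'}.$$
*On the instance of Theorem 5.2(a), the fixed target $v=u$ attains this order.*

Under the usual normalization $\sigma_k^2(V^*)\asymp T/k$, we have $1/\rho\asymp\sigma^2dk/(NT)$. If $\rho\gtrsim k$, then $\mathcal R(\rho)\asymp1/\rho$. The representation term $dk^2/(NT)$ of Du et al. and Ding et al. thus improves to $dk/(NT)$ for every target.

At lower signal strength the gap to spectral methods can be polynomial. For $k\asymp T\asymp d$ and constant $\sigma,\delta$, the spectral estimator needs $N\gtrsim d$, while the MLE needs $N\gtrsim d^{3/2}$ in the worst case.

## 6 Conclusion

Maximum likelihood is optimal on average in linear MTL, but differences between the task designs can concentrate its bias on one feature or one task. We have determined the size of this effect up to constants when $T\asymp d$. For $T\ll d$ our upper bounds hold, but we do not know whether they are sharp. The results assume Gaussian noise and describe the worst case over designs and task parameters. In particular, the harmed task in Theorem 5.2(b) has constant leverage.

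## A Appendix

We measure all parameter matrices in units of $\sigma/\sqrt N$. Put $V=\sqrt NV^*/\sigma$ and $s=\sigma_k(V)=\sqrt{\rho d}$. Let $\mathcal H$ multiply column $t$ of a matrix by $H_t$, and write $\mathcal H=\mathrm{Id}+\mathcal E$, so that $\|\mathcal E\|\le\delta$.

The matrix $\Xi$ with columns $X_tz_t/(\sigma\sqrt N)$ is centered Gaussian with covariance $\mathcal H$. The rescaled MLE, still denoted $\widehat V$, minimizes
$$f(M)=\tfrac12\langle M-V,\mathcal H(M-V)\rangle-\langle\Xi,M-V\rangle$$
over matrices of rank at most $k$. Let $G(M)=-\nabla f(M)=\Xi-\mathcal H(M-V)$.

Call $(M,R)$ *admissible* if $M$ has rank $k$, $M^\top R=0$, $MR^\top=0$ and $\|R\|\le\sigma_k(M)/6$. Its *defect* is $\|G(M)-R\|_F$.

Let $P_\perp=I-P_V$ and $P'_\perp=I-P_{V^\top}$. Set $Q^\perp=P_\perp QP'_\perp$ and $\mathcal PQ=Q-Q^\perp$. The multilinear terms $\Phi_j$ of the truncated SVD are defined in Lemma B.2.

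We write $Z=O_*(a)$ if $\|Z\|_{L^{jd}}\le C_ja$ for every integer $j\ge1$. By Hölder's inequality this notation respects sums and products. By Markov's inequality it implies $|Z|\lesssim a$ w.h.p.

Proposition A.1 and the lemmas of Appendix B use only $k<T\le d$.

### A.1 Proof of Theorem 5.1

Define
$$\mathcal K=(\mathrm{Id}+\mathcal E\mathcal P)^{-1},\qquad Q_1=\mathcal K\Xi,\qquad \mathsf m=\mathbb E\,\Phi_2(Q_1,Q_1),\qquad b_1=\sqrt{kd}\,\rho^{-3/2}.$$

**Proposition A.1.** *Let $\rho\ge C$. There is a polynomial $D^\circ(\Xi)$, with mean zero and derivative of norm $O_*(1)$, such that w.h.p. some admissible pair $(\bar V,R)$ with defect $\eta$ satisfies*
$$\|\bar V-V\|+\|R\|\lesssim\sqrt d,\qquad\|\bar V-V-D^\circ-\mathsf m\|_F\lesssim b_1,\qquad\eta\lesssim\delta(b_1+\|\mathsf m\|_F).$$
*If $\mathcal E=0$, then $\bar V=\Pi_k(V+\Xi)$ and $\eta=0$.*

*Proof.* Set
$$\begin{aligned}U_2&=\Phi_2(Q_1,Q_1)-\mathsf m,&Q_2&=-\mathcal K\mathcal EU_2,\\ U_3&=\Phi_2(Q_1,Q_2)+\Phi_2(Q_2,Q_1)+\Phi_3(Q_1,Q_1,Q_1),&Q_3&=-\mathcal K\mathcal EU_3.\end{aligned}$$
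Let $Q=Q_1+Q_2+Q_3$ and $D^\circ=\mathcal PQ+U_2+U_3$. By construction,
$$Q+\mathcal ED^\circ=\Xi.\tag{2}$$
All these matrices have mean zero, since $U_2$ is centered and $Q_1,U_3$ are odd in $\Xi$.

We have $\|\mathcal K\|\le3/2$, so $\|Q_1\|=O_*(\sqrt d)$. Now apply Lemma B.2(a) and Lemma B.3 in turn. The derivatives of $U_2,Q_2$ have norm $O_*(\rho^{-1/2})$, so $\|Q_2\|=O_*(\rho^{-1/2}\sqrt d)$. The derivatives of $U_3,Q_3$ then have norm $O_*(\rho^{-1})$, so $\|Q_3\|=O_*(\rho^{-1}\sqrt d)$. This also bounds the derivative of $D^\circ$.

Work on the event that $\|Q_i\|\le C\rho^{-(i-1)/2}\sqrt d$ for $i=1,2,3$. Put $\bar V=\Pi_k(V+Q)$ and $R=V+Q-\bar V$. Then $\|R\|\le\|Q\|$ and $\|\bar V-V\|\le2\|Q\|$, so the pair is admissible for large $\rho$.

Expand the series of Lemma B.2 multilinearly to get $\bar V-V=D^\circ+\mathsf m+\mathrm{Rem}$. Here $\mathrm{Rem}$ collects the terms $\Phi_j(Q_{i_1},\dots,Q_{i_j})$ with $j\ge2$ and $i_1+\dots+i_j\ge4$. By Lemma B.2(b),
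$$\|\mathrm{Rem}\|_F\le\sqrt{kd}\sum_{j\ge2}C^j\rho^{-(\max\{4,j\}-1)/2}\lesssim b_1.$$
Finally, (2) gives $G(\bar V)-R=\Xi-Q-\mathcal E(\bar V-V)=-\mathcal E(\mathsf m+\mathrm{Rem})$. ∎

**Proof of (a).** Proposition A.1 and Lemma B.4 give
$$\eta^2\lesssim d\Big(1+\frac{\delta^2k}{\rho^3}+\frac{\delta^8k^3}{d^2\rho}\Big).\tag{3}$$
Lemma B.1(a) gives $\|\widehat V-\bar V\|_F\le4\eta$, hence $\|\widehat V-V\|\lesssim\sqrt d+\eta$. Since $(I-P_{\widehat B})\widehat V=0$, we have $\sin\Theta\le\|\widehat V-V\|/s$.

**Proof of (b).** If $\rho\ge C\Lambda$, then (3) gives $\eta^2\lesssim\Lambda d$, and the claim follows from (a).

Otherwise let $\lambda=\sqrt{C\Lambda d}$. Let $m\ge1$ be the number of $i\le k$ with $\sigma_i(V)<\lambda$. Raise these singular values to $\lambda$, obtaining a rank-$k$ matrix $V'$ with $\|V'-V\|_F\le\sqrt m\lambda$.

Apply Proposition A.1 to $V'$, with the same $\mathcal H$ and $\Xi$. The resulting pair $(\bar V,R)$ has defect $O(\lambda)$ for $V'$, and hence defect $O(\sqrt m\lambda)$ for $V$. Therefore $\|\widehat V-\bar V\|_F\lesssim\sqrt m\lambda$.

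The last $m$ nonzero singular values of $\bar V$ are at most $2\lambda$. Mirsky's inequality gives
$$m\big(\sigma_k(\widehat V)-2\lambda\big)_+^2\le\|\widehat V-\bar V\|_F^2\lesssim m\lambda^2.$$
So $\sigma_k(\widehat V)\lesssim\lambda$, and Lemma B.1(b) gives $\|G(\widehat V)\|\lesssim\lambda$. Column $t$ of $\Xi-G(\widehat V)$ is $H_t(\widehat v_t-v_t)$, so $\|\widehat v_t-v_t\|\lesssim\lambda$.

**Proof of (c).** We have
$$\|G(\widehat V)\|\le\|R\|+\eta+\tfrac43\|\widehat V-\bar V\|_F\lesssim\sqrt{\Lambda d},\qquad\sigma_k(\widehat V)\ge s-C\sqrt{\Lambda d}.$$
With Lemma B.1(b), this makes $(\widehat V,G(\widehat V))$ admissible when $\rho/\Lambda$ is large. Its defect is zero, so $\widehat V$ is unique.

Let $\Delta_\tau=V^{(\tau)}-\widehat V$. Then $V^{(\tau+1)}$ is a best rank-$k$ approximation of $\widehat V+G(\widehat V)-\mathcal E\Delta_\tau$. Comparing it with $\widehat V$ and using Lemma B.1(a),
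$$\|\Delta_{\tau+1}\|_F^2\le2\langle G(\widehat V)-\mathcal E\Delta_\tau,\Delta_{\tau+1}\rangle\le\tfrac16\|\Delta_{\tau+1}\|_F^2+\tfrac23\|\Delta_\tau\|_F\|\Delta_{\tau+1}\|_F.$$
This gives the factor $4/5$.

**Proof of (d).** For the regularized loss, the gradients satisfy
$$B^\top\nabla_B-(\nabla_W)W^\top=\tfrac12\big[(B^\top B)^2-(WW^\top)^2\big].$$
Its stationary points therefore have $B^\top B=WW^\top$ and are stationary for $\widehat{\mathcal L}$.

The rescaled product $M$ has $\sigma_k(M)\ge19s/20$. Stationarity gives $M^\top G(M)=0$ and $MG(M)^\top=0$. Also $\|G(M)\|\le\|\Xi\|+s/15\le\sigma_k(M)/6$. So $(M,G(M))$ is admissible with defect zero, and $M=\widehat V$. ∎

### A.2 Proof of Theorem 5.2

#### A.2.1 The instances

**Tasks.** Let $q$ be the largest power of two with $q\le k$. Index the first $q$ coordinates of $\mathbb R^k$ by $\mathbb F=\mathbb F_2^{\log_2q}$, and let $\chi_r=q^{-1/2}\sum_{i\in\mathbb F}(-1)^{r\cdot i}e_i$.

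Choose disjoint nonempty sets of tasks $\mathcal I_r^+,\mathcal I_r^-,\mathcal J_r$ for $r\in\mathbb F$, and $\mathcal J'_j$ for $q<j\le k$. All the sets $\mathcal I_r^\pm$ have the same size $n$. Define
$$\psi_t=\frac{e_r}{2\sqrt n}\ \ (t\in\mathcal I_r^\pm),\qquad\psi_t=\frac{\chi_r}{\sqrt{2|\mathcal J_r|}}\ \ (t\in\mathcal J_r),\qquad\psi_t=\frac{e_j}{\sqrt{|\mathcal J_j'|}}\ \ (t\in\mathcal J_j'),$$
and $\psi_t=0$ for any remaining task. The matrix $\Psi$ with rows $\psi_t^\top$ has orthonormal columns. Put $V_0=(s\Psi^\top;0)\in\mathbb R^{(d-1)\times T}$ and $V=(V_0;0)$.

For (b), take $\mathcal J_0=\{1\}$. For (a) and (c), give each group $n=\lfloor T/(2q+k)\rfloor$ tasks and spread the remainder evenly over the $k$ groups $\mathcal J_r,\mathcal J_j'$. All group sizes then lie in $[n,4n]$, so the task norms are comparable.

Let $\mathcal I$ be the union of the sets $\mathcal I_r^\pm$. Let $a$ and $\iota$ be the indicator vectors of $\mathcal I$ and $\mathcal J_0$, scaled to unit norm. Then $\Psi^\top\iota=\chi_0/\sqrt2$, and
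$$\langle\iota,\Psi\Psi^\top g\rangle=\tfrac12\langle a,g\rangle\quad\text{for every }g\text{ supported on }\mathcal I.\tag{4}$$

**Base designs.** We define matrices $H_t^0$ on the first $d-1$ coordinates, and vectors $p_t\in\mathbb R^{d-1}$ with $p_t=0$ outside $\mathcal I$. Let $\gamma\ge0$ be a parameter.

*Design I.* Take $H_t^0=I$, and $p_t=-(e_r;0)$ for $t\in\mathcal I_r^\pm$.

*Design II.* For $x\in\mathbb R^k$ and $y\in\mathbb R^{d-1-k}$, set
$$(x;y)^\top H_t^0(x;y)=\|x+K_ty\|^2+y^\top(I-F_t)y.$$
Index the first $q$ coordinates of $y$ by $\mathbb F$ as well. Let $\mathsf S_re_i=e_{i+r}$ and $\mathsf Z_re_i=(-1)^{r\cdot i}e_i$, padded with zeros to the required sizes.

- For $t\in\mathcal I_r^\pm$, take $K_t=\pm\gamma\mathsf S_r$, $F_t=\gamma\mathsf S_r$ and $p_t=\mp(0;e_r)$.
- For $t\in\mathcal J_r$, take $K_t=0$ and $F_t=\gamma\mathsf Z_r$.
- Otherwise take $K_t=0$ and $F_t=0$.

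Then $\|H_t^0-I\|\le3\gamma$ for $\gamma\le1$.

Let $\ell(D)=(\langle p_t,De_t\rangle)_{t\le T}$, a linear map of norm at most one. Apply Proposition A.1 to the base problem $(V_0,H_t^0)$, whose loss and noise we call $f_0$ and $\Xi_0$. This gives $(\bar V,R)$ and $\eta$. Put $g=\ell(\bar V-V_0)$ and $b_2=\gamma^3k^{3/2}/s$.

**Lemma A.2.** *W.h.p., Design I satisfies*
$$\langle a,g\rangle\ge cb_1-C\sqrt d,\qquad\|g\|\lesssim b_1+\sqrt d,\qquad\eta=0.$$
*If $k^{-1/2}\le\gamma\le1/9$, then w.h.p. Design II satisfies*
$$\langle a,g\rangle\ge b_2/16-C(b_1+\sqrt d),\qquad\|g\|\lesssim b_1+b_2+\sqrt d,\qquad\eta\lesssim\gamma(b_1+b_2).$$

*Proof.* In Design I, $\bar V-V_0=\sum_j\Phi_j(\Xi_0,\dots,\Xi_0)$. Let $\phi$ be the sum of the terms with $j\le4$. By Lemma B.2(b), the rest has Frobenius norm $O(b_1\rho^{-1/2})$. By Lemmas B.2(a) and B.3, $\|\ell(\phi-\mathbb E\phi)\|\lesssim\sqrt d$.

The odd terms have mean zero, and so does the second-order term by Lemma B.4. Since $\ell(V_0)=-s\sqrt{q/2}\,a$, Lemma B.2(d) gives
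$$\ell(\mathbb E\phi)=\sqrt{q/2}\,\frac{(d-1-k)(T-k)}{s^3}\,a.$$
The coefficient has order $b_1$, which proves the first claim.

For Design II, we compute $\mathsf m$ from Lemma B.4, using its notation. For $i,j\in\mathbb F$, orthogonality of characters gives
$$\mathcal F(e_ie_j^\top)=\frac\gamma2\big(e_{i+j}e_j^\top+e_ie_{i+j}^\top\big),$$
and $\mathcal F$ annihilates the other matrix units. Hence every term of $\mathcal C=\sum_{l\ge0}\mathcal F^l$ has nonnegative entries in this basis. The two moves are controlled-NOT gates, and they connect
$$(j+r,\,r)\to(j+r,\,j)\to(r,\,j).$$
By (9),
$$e_r^\top\mathbb E[Y\mathsf S_rY]e_r=\sum_{j\in\mathbb F}\langle e_re_j^\top,\mathcal C(e_{j+r}e_r^\top)\rangle\ge q\gamma^2/4.$$

We have $\mu_t=\mp\frac\gamma{2s\sqrt n}\mathbb E[Y\mathsf S_rY]e_r$ on $\mathcal I_r^\pm$, and $\mu_t=0$ elsewhere. The signs cancel in $\sum_t\mu_t\psi_t^\top$, so the projection $P'_\perp$ in Lemma B.4 has no effect. Thus $\ell(\mathsf m)_t\ge\gamma^3q/(8s\sqrt n)$ on $\mathcal I$. Since $|\mathcal I|=2qn$ and $q\ge k/2$, we get $\langle a,\ell(\mathsf m)\rangle\ge b_2/16$.

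Lemma B.4 gives $\|\mathsf m\|_F\lesssim b_2$, and Lemma B.3 gives $\|\ell(D^\circ)\|\lesssim\sqrt d$. Proposition A.1 now yields all three bounds. ∎

**The irrelevant covariate.** For $x\in\mathbb R^{d-1}$ and $y\in\mathbb R$, define the full design by
$$(x;y)^\top H_t(x;y)=x^\top H_t^0x+(y-\gamma\langle p_t,x\rangle)^2.$$
Then $\|H_t-I\|\le\|H_t^0-I\|+2\gamma$. Since $N\ge d$, each $H_t$ equals $X_tX_t^\top/N$ for some $X_t$.

Column $t$ of $\Xi$ can be written as $(\Xi_0e_t;0)+\zeta_t(-\gamma p_t;1)$, where $\zeta\sim\mathcal N(0,I_T)$ is independent of $\Xi_0$. Up to an additive constant,
$$f\big((M;w^\top)\big)=f_0(M)+\tfrac12\|w-\omega(M)\|^2,\qquad\omega(M):=\gamma\ell(M-V_0)+\zeta.\tag{5}$$
W.h.p. $\|\zeta\|\lesssim\sqrt d$. Write $\widehat V=(\widehat M;\widehat w^\top)$ and $\Delta=\widehat M-\bar V$.

#### A.2.2 Proof of (a) and (b)

Fix a small absolute constant $\epsilon\le1/5$, and let $\rho\ge\epsilon^{-2}$. In this subsection, $c,C,c_*,C_*$ do not depend on $\epsilon$.

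Let $b=b_1+b_2$, and choose the largest $\gamma\in[0,\epsilon\delta]$ with $\gamma b\le\epsilon s$. Either $\gamma b=\epsilon s$ or $\gamma=\epsilon\delta$. In both cases $\sqrt d+\gamma b\ge\epsilon^4s\sqrt{\mathcal R(\rho)}$.

We will find an instance and a number $\beta\in[\sqrt d,\epsilon s]$, with $\beta\ge\frac\epsilon2(\sqrt d+\gamma b)$, such that w.h.p.
$$\|P_\perp\widehat V\iota\|\ge c_*\beta,\qquad\|\widehat V-V\|\le C_*\beta,\qquad\|G(\widehat V)\|\le C_*\beta.\tag{6}$$

*Case 1: $\gamma b\le\sqrt d/\epsilon$.* Take $H_t=I$ and $\beta=\sqrt d$. Then $\widehat V=\Pi_k(V+\Xi)$, which gives the last two bounds. By Lemma B.2,
$$P_\perp\widehat V\iota=P_\perp\Xi\Psi\Psi^\top\iota+O(d/s).$$
The first term has law $\mathcal N(0,I_{d-k}/2)$, and $d/s\le\epsilon\sqrt d$. This proves (6).

*Case 2: $\gamma b>\sqrt d/\epsilon$.* Take $\beta=\gamma b$. Use Design II if $b_2\ge C'b_1$, for a large absolute constant $C'$, and Design I otherwise. In the former case $\gamma b_2\ge\sqrt d$, so $\gamma^4k^{3/2}\ge k$ and $\gamma\ge k^{-1/2}$.

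In both cases $\|H_t-I\|\le5\gamma\le\delta$. Since $\sqrt d\le\epsilon b$, Lemma A.2 gives
$$\gamma\langle a,g\rangle\ge c\beta,\qquad\gamma\|g\|\le C\beta,\qquad\eta\le C\beta.$$

Compare $\widehat V$ with $(\bar V;0)$ in (5). By Lemma B.1(a),
$$\tfrac14\|\Delta\|_F^2-\eta\|\Delta\|_F\le\tfrac12\|\gamma g+\zeta\|^2\le C\beta^2.$$
Hence $\|\Delta\|_F\le C\beta$ and $\|\widehat M-V_0\|\le C\beta\le s/2$. So $\widehat M$ has rank $k$, and the projection $P'$ onto its row space satisfies $\|P'-\Psi\Psi^\top\|\le C\epsilon$.

The rank constraint confines $\widehat w$ to this row space, so $\widehat w=P'\omega(\widehat M)$. Moreover,
$$\|\omega(\widehat M)-\gamma g\|\le\gamma\|\Delta\|_F+\|\zeta\|\le C\epsilon\beta.$$
By (4), for small $\epsilon$,
$$\|P_\perp\widehat V\iota\|\ge\langle\iota,\widehat w\rangle\ge\tfrac\gamma2\langle a,g\rangle-C\epsilon\beta\ge c_*\beta.$$
The second bound of (6) follows from $\|\widehat w\|\le C\beta$. For the third, differentiate (5):
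$$\|G(\widehat V)\|\le\|R\|+\eta+\tfrac43\|\Delta\|_F+2\|\widehat w-\omega(\widehat M)\|\le C\beta.$$

*Conclusion.* If $\mathcal J_0=\{1\}$, then $\iota=e_1$, and (6) gives (b). At $\rho=C\Lambda$, one of the three terms of $\Lambda$ is at least $\Lambda/3$, so $\mathcal R(\rho)\asymp1$.

For (a), take $u=\sqrt2\,V\iota/s$. By (6), $\widehat V$ has rank $k$ and $\|P_V-P_{\widehat B}\|\le C_*\beta/s$. Therefore
$$\|(I-P_{\widehat B})V\iota\|=\|(P_V-P_{\widehat B})V\iota\|\ge\|P_\perp\widehat V\iota\|-C_*^2\beta^2/s\ge c_*\beta/2.\qquad∎$$

#### A.2.3 Proof of (c)

Use Design I with $\gamma=\delta/2$. The hypothesis says that $\gamma b_1/s$ exceeds a large constant, and Lemma A.2 gives $\|g\|\gtrsim b_1$.

Let $M^-=\Pi_{k-1}(\bar V)$. The matrix $(M^-;\omega(M^-)^\top)$ has rank at most $k$, and
$$f_0(M^-)-f_0(\bar V)=\tfrac12\sigma_k^2(\bar V)\le s^2.$$
Comparing it with $\widehat V$ in (5) gives
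$$\tfrac14\|\Delta\|_F^2+\tfrac12\|\widehat w-\omega(\widehat M)\|^2\le s^2.$$
Thus $\|\widehat M\|\le4s$ and $\|\widehat w\|\ge\gamma\|g\|-Cs\gtrsim\gamma b_1$.

If $\widehat B$ has rank below $k$, then $\sin\Theta=1$. Otherwise $\sin\Theta=\|P_\perp P_{\widehat B}\|$. Testing on the vector $\widehat V\widehat w=(\widehat M\widehat w;\|\widehat w\|^2)$ gives
$$\sin^2\Theta\ge\frac{\|\widehat w\|^2}{\|\widehat w\|^2+16s^2}\ge1-\frac{C\rho^4}{\delta^2k}.\qquad∎$$

#### A.2.4 Gaussian covariates

Take the instance of Section A.2.2, and let $\widetilde H_t$ be the sample covariances. W.h.p., both $\|\widetilde H_t-H_t\|$ and $\|\widetilde H_t^{1/2}-H_t^{1/2}\|$ are at most $\theta=C\sqrt{d/N}\le1/6$ for all $t$.

Couple the two problems by taking noise columns $H_t^{1/2}z_t'$ and $\widetilde H_t^{1/2}z_t'$, where the $z_t'\sim\mathcal N(0,I_d)$ are independent of each other and of the covariates. Then $\|\widetilde\Xi-\Xi\|\lesssim\theta\sqrt d$ w.h.p. Also, $f(\widehat V)\le f(V)$ gives $\|\widehat V-V\|_F\lesssim\sqrt{kd}$.

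By (6) and Lemma B.1(b), the pair $(\widehat V,G(\widehat V))$ is admissible. Let $\widetilde V=\widehat V+E$ be an MLE for the random design, with loss $\widetilde f$. Then
$$0\ge\widetilde f(\widetilde V)-\widetilde f(\widehat V)\ge\big(\tfrac14-\tfrac1{12}\big)\|E\|_F^2-\big(\sqrt{2k}\,\|\widetilde\Xi-\Xi\|+\theta\|\widehat V-V\|_F\big)\|E\|_F.$$
So $\|E\|_F\le C\theta\sqrt{kd}\le c_*\beta/2$ when $N/(dk)$ is a large enough constant. The first two bounds of (6) therefore hold for $\widetilde V$ with adjusted constants, and (a) and (b) follow as before. ∎

### A.3 Proof of Corollary 5.4

Let $k'=\operatorname{rank}\widehat B$ and $\mathsf e=\|(I-P_{\widehat B})v\|$. The component of $v$ outside $\operatorname{col}(\widehat B)$ acts as independent Gaussian noise of variance $\mathsf e^2$. The inverse Wishart mean gives
$$\mathbb E_{\rm target}\|\widehat B\widehat w-v\|^2=\mathsf e^2+(\sigma^2+\mathsf e^2)\frac{k'}{N'-k'-1}.$$
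Now apply Theorems 5.1(a) and 5.2(a). ∎

## B Technical Lemmas

**Lemma B.1.** *(a) Let $(M,R)$ be admissible with defect $\eta$. If $\operatorname{rank}(M+\Delta)\le k$, then*
$$\langle R,\Delta\rangle\le\tfrac1{12}\|\Delta\|_F^2,\qquad f(M+\Delta)-f(M)\ge\tfrac14\|\Delta\|_F^2-\eta\|\Delta\|_F.$$
*In particular, $\|\widehat V-M\|_F\le4\eta$.*

*(b) Every MLE satisfies $\widehat V^\top G(\widehat V)=0$, $\widehat VG(\widehat V)^\top=0$ and $\|G(\widehat V)\|\le\frac43\sigma_k(\widehat V)$.*

*Proof.* (a) The matrix $M$ is a best rank-$k$ approximation of $M+6R$. So $\|6R\|_F\le\|6R-\Delta\|_F$, which is the first inequality. The second follows from
$$f(M+\Delta)-f(M)\ge-\langle G(M),\Delta\rangle+\tfrac13\|\Delta\|_F^2.$$

(b) Whenever $\operatorname{rank}(\widehat V+\Delta)\le k$, optimality gives $0\le-\langle G(\widehat V),\Delta\rangle+\frac23\|\Delta\|_F^2$. So $\widehat V$ is a best rank-$k$ approximation of $\widehat V+\frac34G(\widehat V)$. Apply Lemma C.1(i). ∎

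**Lemma B.2.** *Let $V$ have rank $k$ and $\sigma_k(V)=s$. There are $j$-linear maps $\Phi_j$, with $\Phi_1=\mathcal P$, such that*
$$\Pi_k(V+Q)-V=\sum_{j\ge1}\Phi_j(Q,\dots,Q)\qquad\text{for }\|Q\|<s/2.$$
*For $j\ge2$ they have the following properties.*

*(a) $\|\Phi_j(Q_1,\dots,Q_j)\|\le(2/s)^{j-1}\prod_i\|Q_i\|$. This remains true with the Frobenius norm on the left and on any one factor on the right.*

*(b) $\|\Phi_j(Q_1,\dots,Q_j)\|_F\le(j+1)\sqrt{2k}\,(2/s)^{j-1}\prod_i\|Q_i\|$.*

*(c) With $V^\dagger$ the pseudoinverse, $\Phi_2(Q,Q)=(QV^\dagger)^\top Q^\perp+P_\perp QV^\dagger QP'_\perp+Q^\perp(V^\dagger Q)^\top$.*

*(d) If $\sigma_1(V)=s$ and $Q$ has i.i.d. $\mathcal N(0,1)$ entries, then $\mathbb E\,\Phi_4(Q,Q,Q,Q)=-(d-k)(T-k)\,V/s^4$.*

*Proof.* Let $\mathsf V=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$ be the dilation of $V$, and define $\mathsf Q$ likewise. Let $P_0$ project onto $\ker\mathsf V$, and put $S=\mathsf V^\dagger$ and $\Omega_z=(z-\mathsf V)^{-1}$. On the circle $|z|=s/2$ we have $\|\Omega_z\|\le2/s$. Inside it the only pole is at zero, where $\Omega_z=P_0/z-S+O(z)$.

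The circle separates the top $k$ singular values of $V+Q$ from the others. So the dilation of $V+Q-\Pi_k(V+Q)$ equals
$$\frac1{2\pi i}\oint z(z-\mathsf V-\mathsf Q)^{-1}dz=\sum_{j\ge0}\frac1{2\pi i}\oint z\,\Omega_z(\mathsf Q\Omega_z)^j\,dz.$$
The terms $j=0$ and $j=1$ are $0$ and $P_0\mathsf QP_0$. For $j\ge2$, define $-\Phi_j(Q_1,\dots,Q_j)$ as the upper right block of the real matrix
$$\frac1{2\pi i}\oint z\,\Omega_z\mathsf Q_1\Omega_z\cdots\mathsf Q_j\Omega_z\,dz.\tag{7}$$
Bounding the integrand gives (a), and taking the residue gives (c).

For (b), replace the $j+1$ resolvents in (7) by $P_0/z$, one at a time. Each difference contains the factor $\Omega_z-P_0/z$, whose Frobenius norm is at most $\sqrt{2k}\cdot2/s$. The final integrand is a multiple of $z^{-j}$ and integrates to zero.

For (d), work in the singular bases of $V$, and split $Q$ into blocks with $Q_{11}\in\mathbb R^{k\times k}$. By (7), $\mathbb E\,\Phi_4$ is invariant under all two-sided orthogonal transformations that fix $V$. It is therefore a multiple of $V$. Since $\Omega_z\mathsf V\Omega_z=S+2zS^2+O(z^2)$, taking the residue gives
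$$\begin{aligned}-2\langle V,\Phi_4\rangle={}&2\operatorname{tr}(S^2\mathsf QP_0\mathsf QP_0\mathsf QP_0\mathsf Q)-\operatorname{tr}(S\mathsf QP_0\mathsf QS\mathsf QP_0\mathsf Q)\\&-2\operatorname{tr}(S\mathsf QS\mathsf QP_0\mathsf QP_0\mathsf Q).\end{aligned}$$
The last trace is linear in $Q_{11}$ and has mean zero. The first two terms together equal
$$2s^{-2}\big(\|Q_{22}^\top Q_{21}\|_F^2+\|Q_{22}Q_{12}^\top\|_F^2-\|Q_{21}Q_{12}\|_F^2\big).$$
Each squared norm has mean $k(d-k)(T-k)$. Since $\|V\|_F^2=ks^2$, this proves (d). ∎

**Lemma B.3.** *Let $\phi$ be a polynomial map with values in $\mathbb R^{d\times T}$ or $\mathbb R^T$. If $\|\phi'(\Xi)\|=O_*(L)$, then $\|\phi(\Xi)-\mathbb E\phi(\Xi)\|=O_*(L\sqrt d)$.*

*Proof.* Regard a vector as a matrix with one nonzero row. Let $\Xi'$ be an independent copy of $\Xi$. Given $\Xi$, the matrix $\phi'(\Xi)\Xi'$ is centered Gaussian with covariance at most $\frac43\|\phi'(\Xi)\|^2\,\mathrm{Id}$. By Lemma C.1(iv), its operator norm is $O_*(L\sqrt d)$. Apply Lemma C.2 to the convex functions $\|\cdot\|^{jd}$. ∎

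For the next lemma, choose coordinates in which $V=(\Sigma\Psi^\top;0)$, where $\Sigma$ is diagonal and $\Psi$ has orthonormal columns and rows $\psi_t^\top$. Completing the square, write
$$(x;y)^\top H_t(x;y)=(x+K_ty)^\top A_t(x+K_ty)+y^\top(I-F_t)y.\tag{8}$$
On $\mathbb R^{(d-k)\times k}$, define $\mathcal F(Y)=\sum_tF_tY\psi_t\psi_t^\top$ and $\mathcal C=(\mathrm{Id}-\mathcal F)^{-1}$.

**Lemma B.4.** *Let $Y$ be centered Gaussian with covariance $\mathcal C$, and let $\mu_t=-\mathbb E[Y\Sigma^{-1}K_tY]\psi_t$. Then*
$$\mathsf m=\big(0;(\mu_1,\dots,\mu_T)\big)P'_\perp,\qquad\|\mathsf m\|_F\lesssim\frac{\delta\sqrt k\,(1+\delta^2k)}s.$$

*Proof.* We have $\|K_t\|\le3\delta/2$. Since $(I-F_t)^{-1}$ is a principal block of $H_t^{-1}$, we also have $\|F_t\|\le\delta$, and hence $\|\mathcal F\|\le\delta$.

Let $D=\mathcal PQ_1$. Then $\Xi=\mathcal HD+Q_1^\perp$, and
$$\langle\Xi,\mathcal H^{-1}\Xi\rangle=\langle D,\mathcal HD\rangle+\langle Q_1^\perp,\mathcal H^{-1}Q_1^\perp\rangle.$$
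So $D$ and $Q_1^\perp$ are independent, and $D$ has density proportional to $e^{-\langle D,\mathcal HD\rangle/2}$ on the range of $\mathcal P$. The two outer terms in Lemma B.2(c) are bilinear in $(D,Q_1^\perp)$, so they have mean zero.

Write the columns of $D$ as $(\alpha_t;Y\psi_t)$. By (8), $Y$ has covariance $\mathcal C$ and $\mathbb E[\alpha_t\mid Y]=-K_tY\psi_t$. The middle term in Lemma B.2(c) is $\big(0;Y\Sigma^{-1}(\alpha_1,\dots,\alpha_T)\big)P'_\perp$. Taking its mean gives the formula for $\mathsf m$.

For unit vectors $u,\psi$ and any $L\in\mathbb R^{k\times(d-k)}$,
$$u^\top\mathbb E[YLY]\psi=\sum_{j=1}^k\langle ue_j^\top,\mathcal C(L^\top e_j\psi^\top)\rangle.\tag{9}$$
Substitute $\mathcal C=\mathrm{Id}+\mathcal F+\mathcal F^2\mathcal C$ and bound the three contributions.

- The first is $u^\top L^\top\psi$, of size at most $\|L\|$.
- The second is $\sum_t(u^\top F_tL^\top\psi_t)\langle\psi,\psi_t\rangle$. Since $\sum_t\|\psi_t\|^2=k$ and $\sum_t\langle\psi,\psi_t\rangle^2=1$, its size is at most $\delta\sqrt k\,\|L\|$.
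- The third has size at most $\frac32\delta^2k\|L\|$, term by term.

Taking $L=\Sigma^{-1}K_t$ gives $\|\mu_t\|\lesssim\delta(1+\delta^2k)\|\psi_t\|/s$. Square and sum over $t$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Standard facts).**

*(i) (Eckart–Young.) A matrix $M$ of rank at most $k$ is a best rank-$k$ approximation of $M+R$ in Frobenius norm if and only if $M^\top R=0$, $MR^\top=0$ and $\|R\|\le\sigma_k(M)$.*

*(ii) (Mirsky.) $\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\|A-A'\|_F^2$.*

*(iii) If $A$ and $A'$ have rank $k$, then $\|P_A-P_{A'}\|=\|(I-P_{A'})P_A\|\le\|A-A'\|/\sigma_k(A)$.*

*(iv) For $T\le d$, a centered Gaussian $d\times T$ matrix with covariance at most $\theta^2\,\mathrm{Id}$ has operator norm $O_*(\theta\sqrt d)$.*

*(v) If $N\ge d$ and $\|H\|\le2$, the sample covariance of $N$ independent draws from $\mathcal N(0,H)$ is within $C\sqrt{d/N}$ of $H$ in operator norm, with probability at least $1-2e^{-2d}$.*

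Fact (iv) reduces to the case of i.i.d. entries by adding an independent Gaussian matrix and applying Jensen's inequality.

**Lemma C.2 (Maurey–Pisier inequality; Pisier, 1986).** *Let $\Xi,\Xi'$ be independent copies of a centered Gaussian vector. Let $\phi$ be a polynomial map into a finite-dimensional space, and let $\varphi$ be a convex function on that space. Then*
$$\mathbb E\,\varphi\big(\phi(\Xi)-\mathbb E\phi(\Xi)\big)\le\mathbb E\,\varphi\big(\tfrac\pi2\,\phi'(\Xi)\Xi'\big).$$
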